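# Crisp Constraint Guided Gradient Descent: The Exact Price of Steering by Truth Values

Claude

*Autonomous unpublished manuscript*

**Abstract.** Constraint Guided Gradient Descent (CGGD) corrects each gradient step with a direction supplied by the violated constraints. Its convergence theorem uses the shortest path to the feasible region, which requires knowing how large the violations are. In this work it is asked how strong the correction must be when the direction depends only on the truth values of the constraints. For $N$ quantities with upper and lower bounds, the answer is determined exactly for every $N$. Among all such rules that tolerate vanishing evaluation errors, the normalised sign vector is optimal. Its critical rescale factor is asymptotic to $N^{1/4}/\sqrt2$ and equals $\sqrt{(\sqrt N+1)/2}$ when $N$ is a square. In particular, the standard factor 1.5 handles twelve bounded quantities and not thirteen. With upper bounds only, the optimal factor drops to $(N/16)^{1/6}+o(1)$. It is also shown that remembering one vector of truth values makes every factor above $\sqrt{4+\ln N}$ sufficient.

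## 1 Introduction

Domain knowledge about a regression task often consists of inequalities, such as bounds on the predicted values. CGGD, introduced by Van Baelen and Karsmakers [1], enforces them by adding a correction to the gradient of the loss. The correction is 1.5 times as long as the gradient, and this ratio is called the rescale factor. When the correction follows the shortest path to the feasible region, the precise value is unimportant as long as it exceeds 1.

One attraction of CGGD is that constraints stay crisp: they are either satisfied or violated. The shortest path, however, uses the size of every violation. Later applications use coarser directions. Meire et al. [2] normalise a difference of rankings, which depends only on the outcomes of comparisons, and Tefera et al. [3] give bounds a direction in $\{-1,0,1\}$. Both only require the rescale factor to exceed 1. This study asks which factor is needed when the direction is the best possible function of the truth values.

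Two lines of earlier work are closest. The first concerns exact penalties [4]. For $N$ bounded coordinates, the gradient of the $\ell_1$ penalty uses only truth values, but the resulting correction can be $\sqrt N$ times as long as the gradient of the loss. Cotter, Gupta and Pfeifer [5] penalise the largest violation and also arrive at a factor $\sqrt N$ for a box.

The second line concerns relay and quantised feedback [6, 7]. A componentwise relay has the same peak cost $\sqrt N$. The notion of robustness used below comes from this area, as does the principle that vanishing measurement errors can realise mixtures of neighbouring control values [8]. The optimal dependence on $N$ among all truth-value rules does not appear to have been studied in either line.

The main contributions are: (a) the exact optimal factor for two-sided bounds, with a lower bound that covers every truth-value rule, (b) the sharp asymptotics for one-sided bounds, which have a different exponent, and (c) guarantees for bounds on the outputs of a smooth network and for a rule with memory.

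## 2 Crisp Directions

Let the feasible region be $FR=[-1,1]^N$. The truth values at $w$ form the **pattern** $s(w)\in\{-1,0,1\}^N$, where $s_i(w)=\operatorname{sgn}w_i$ if $|w_i|>1$ and $s_i(w)=0$ otherwise. A **table** is any map $u$ from patterns to the closed Euclidean unit ball with $u(0)=0$. A table may use priorities, treat coordinates unequally, and move coordinates whose constraints hold. The **sign table** is $u(s)=s/\|s\|$ for $s\ne0$.

For fixed $\varepsilon>0$ and a rescale factor $\rho>0$, a **run** is a sequence with

$$w^{(t+1)}=w^{(t)}-\eta_t\Big(\nabla L(w^{(t)})+\rho\,u(s^{(t)})\max\{\varepsilon,\|\nabla L(w^{(t)})\|\}\Big),\qquad s^{(t)}=s(w^{(t)}+\xi^{(t)}).\tag{1}$$

Here $\xi^{(t)}$ is the error made in evaluating the constraints. The run is **exact** if all errors are zero.

**Assumption 1.** The loss $L$ is continuously differentiable with bounded gradient, and $\xi^{(t)}\to0$. The step sizes form a *schedule*: $\eta_t>0$, $\eta_t\to0$ and $\sum_t\eta_t=\infty$.

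**Definition 2** (Safe). A table is safe at $\rho$ if $\operatorname{dist}(w^{(t)},FR)\to0$ for every run satisfying Assumption 1.

Write $[N]=\{1,\dots,N\}$, let $\mathbf 1_S$ be the indicator vector of $S$, and put

$$K_N=\operatorname{conv}\Big\{\mathbf 1_S/\sqrt{|S|}\;:\;1\in S\subseteq[N]\Big\},\qquad \gamma_N=\min_{v\in K_N}\|v\|,\qquad R_N=1/\gamma_N .$$

The main result identifies $R_N$ as the critical factor.

**Theorem 3.** Let $FR=[-1,1]^N$.

(a) If $\rho>R_N$, the sign table is safe. If $L$ is also convex, the distance from its runs to the set of minimisers of $L$ on $FR$ tends to zero.

(b) If $\rho\le R_N$, no table is safe. For every table and every schedule there are a linear loss and a run in which one fixed constraint is violated by at least 1 at every iteration.

(c) It holds that
$$\sqrt{\frac{\lfloor\sqrt N\rfloor+1}{2}}\;\le\;R_N\;\le\;\sqrt{\frac{\sqrt N+1}{2}},$$
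and $R_N<1.5$ if and only if $N\le12$.

The fourth root has a simple origin. Suppose that one constraint is badly violated while the others take turns, about $k$ at a time, at being barely violated. The correction on the first is diluted to $\rho/\sqrt k$. Keeping the others at their bounds takes a gradient component of relative size about $\rho\sqrt{k/N}$. The two quantities balance at $k=\sqrt N$.

The proof (Appendix A) has three ingredients: (i) a Lyapunov function combining the largest and the total violation, (ii) a fixed point argument that neutralises any systematic drift created by the table, and (iii) a variance inequality showing that a pattern says little about which constraint needs attention.

An example shows the failure at $N=13$ without any evaluation error. Take the sign table, $\rho=1.5$, $\varepsilon\le1$, a constant step size $\eta\le1$, and
$$L(w)=-\frac{\sqrt{37}}8\,w_1-\frac3{16}\sum_{j=2}^{13}w_j,\qquad\text{so that }\|\nabla L\|=1 .$$
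Start with $w_1=2$ and split the other coordinates into four triples, placed at $1+3\eta y/32$ for $y=1,-1,-3,-5$. Four constraints are violated, so each receives a correction $3\eta/4$. One step changes the values of $y$ to $-5,1,-1,-3$, and the triples continue to rotate in this way. Meanwhile $w_1$ grows by $\eta(\sqrt{37}-6)/8>0$ per step and diverges. The same happens for all nearby initialisations. The next theorem gives a version with vanishing step sizes.

**Theorem 4.** Let $k,T\ge2$ be integers with $(k-1)T+1\le N$, and let $\rho^2<kT/(k+T-1)$. Then the sign table has an exact run, with a linear loss and a suitable schedule, in which $w_1^{(t)}\to\infty$. This covers $\rho=1.5$ for $N\ge13$, and every $\rho<R_N$ when $N\ge4$ is a square.

These statements do not conflict with the theorem in [1], which concerns the shortest-path direction.

## 3 Extensions

Three variations of the setting are considered. The first keeps only the upper bounds, so that $FR=(-\infty,1]^N$ and patterns lie in $\{0,1\}^N$. A table can now push satisfied coordinates away from their bounds without meeting an opposite bound. This changes the exponent.

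**Theorem 5.** Let $R_N^+$ be the infimum of the factors at which some table is safe for $(-\infty,1]^N$, and let $A=(N/2)^{1/3}$. If $A>17$, then
$$\sqrt{\lfloor A\rfloor/2}\;\le\;R_N^+\;\le\;\frac{A}{\sqrt{2(A-17)}} .$$
Hence $R_N^+=(N/16)^{1/6}+O(N^{-1/6})$.

Only feasibility is claimed here, since moving satisfied coordinates can bias the limit.

The second variation places the bounds on the outputs of a model. Let $\Phi:\mathbb R^p\to\mathbb R^N$ be continuously differentiable with Jacobian $J$. In (1), read the pattern from $\Phi(w^{(t)})+\xi^{(t)}$, and use the back-propagated direction $J^\top s/\|J^\top s\|$, or $0$ if $s=0$.

**Theorem 6.** Suppose that such a run satisfies Assumption 1 and stays in a compact set on which $J$ has rank $N$ and condition number at most $\kappa$. If $\rho>\kappa R_N$, then $\operatorname{dist}(\Phi(w^{(t)}),[-1,1]^N)\to0$.

The third variation returns to $FR=[-1,1]^N$ and stores one pattern $r$, initially zero. At step $t$, every entry of $r$ that differs from the corresponding entry of $s^{(t)}$ is set to zero. If this leaves $r=0$, then $r$ is replaced by $s^{(t)}$ and a new *round* starts. The direction is $r/\|r\|$, or $0$ if $r=0$. As with gated service in queueing, new violations wait until the current ones have been repaired.

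**Theorem 7.** If $\rho>\sqrt{4+\ln N}$, every run of this rule satisfying Assumption 1 has $\operatorname{dist}(w^{(t)},FR)\to0$.

The results are collected in Table 1.

| Information used | Bounds | Threshold for $\rho$ | Status |
|---|---|---|---|
| Shortest path [1] | either | $1$ | sufficient |
| Truth values, $\ell_1$ penalty | either | $\sqrt N$ | sufficient |
| Truth values, best table | two-sided | $R_N\sim N^{1/4}/\sqrt2$ | exact |
| Truth values, best table | one-sided | $(N/16)^{1/6}+o(1)$ | sharp |
| Truth values and one stored pattern | two-sided | $\sqrt{4+\ln N}$ | sufficient |

*Table 1: Rescale factors for directions of norm at most 1.*

## 4 Conclusion

Steering CGGD by current truth values alone requires a rescale factor that grows with the number of constraints. The optimal growth is a fourth root for two-sided bounds and a sixth root for one-sided bounds. One stored pattern reduces the two-sided requirement to at most the square root of a logarithm.

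Two questions remain open. The lower bounds for arbitrary tables use vanishing evaluation errors, and Theorem 4 removes these only for the sign table. In addition, no matching lower bound is proved for rules with memory.

## A Proof of Theorem 3

Put $m_t=\max\{\varepsilon,\|\nabla L(w^{(t)})\|\}$, $h_t=\eta_tm_t$ and $g^{(t)}=-\nabla L(w^{(t)})/m_t$. Then $(h_t)$ is a schedule and (1) becomes
$$w^{(t+1)}=w^{(t)}+h_t\big(g^{(t)}-\rho\,u(s^{(t)})\big),\qquad\|g^{(t)}\|\le1.\tag{2}$$

The following elementary fact is used several times.

**(D)** Let $V_t\ge0$ with $V_{t+1}-V_t\to0$, and let $c>0$. Suppose that, for all large $t$, $V_t>b$ implies $V_{t+1}\le V_t-ch_t$. Then $\limsup V_t\le b$.

Indeed, $V_t\le b$ infinitely often because $\sum h_t=\infty$, and late excursions exceed $b$ by at most one increment.

The first lemma is a criterion for safety. It applies to both two-sided and one-sided bounds.

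**Lemma 8.** Let $A\ge0$. Suppose that
$$\rho\langle a,u(s)\rangle>\|a\|,\qquad\text{where } a=\sigma+A\sigma_ie_i,$$
for every pattern $s\neq0$, every $i$ in its support, and every pattern $\sigma$ that agrees with $s$ on that support. Then $u$ is safe at $\rho$.

*Proof.* Fix $0<\delta<1$ and put $x_j(w)=(|w_j|-1+\delta)^+$, omitting the absolute value in the one-sided case. The function $V=\sum_jx_j+A\max_jx_j$ is convex and Lipschitz, and it bounds the distance to $FR$ from above.

Let $t$ be so large that $\|\xi^{(t)}\|+(1+\rho)h_t<\delta$, and suppose that $V(w^{(t)})>3\delta(N+A)$. Let $i$ maximise $x_i(w^{(t+1)})$. This maximum exceeds $2\delta$. Put $\sigma_j=\operatorname{sgn}w_j^{(t+1)}$ if $x_j(w^{(t+1)})>0$, and $\sigma_j=0$ otherwise.

The pattern $s^{(t)}$ was read at a point within $\delta$ of $w^{(t+1)}$. Its support therefore contains $i$, and $\sigma$ agrees with it on that support. The vector $a$ is a subgradient of $V$ at $w^{(t+1)}$, so
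$$V(w^{(t+1)})-V(w^{(t)})\le h_t\big(\|a\|-\rho\langle a,u(s^{(t)})\rangle\big)\le-ch_t .$$
A uniform $c>0$ exists because there are finitely many triples $(s,i,\sigma)$. By (D), $\limsup V(w^{(t)})\le3\delta(N+A)$, and $\delta$ was arbitrary. ∎

The second lemma turns a distribution of patterns into a failing run. It is a discrete form of the principle in [8], and it also applies to both kinds of bounds.

**Lemma 9.** Let $\sigma\in\{-1,1\}^N$, with all entries equal to 1 in the one-sided case. Let $s$ be a random pattern such that, almost surely, $s_j\in\{0,\sigma_j\}$ for all $j$ and $s_i=\sigma_i$ for one fixed $i$. Put $v=\mathbb E\,u(s)$. Let $d\in\mathbb R^N$ satisfy, for every $j$:

- if $\sigma_jd_j<0$, then $s_j=\sigma_j$ almost surely;
- if $\sigma_jd_j>0$, then the bounds are one-sided and $s_j=0$ almost surely.

If $\rho\|v-d\|\le1$, then for every schedule there are a linear loss and a run satisfying Assumption 1 with $\sigma_iw_i^{(t)}\ge2$ for all $t$.

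*Proof.* The hypotheses give $\sigma_id_i\le0$. Decreasing $\sigma_id_i$ preserves both conditions on $d$, so it can be arranged that $g=\rho(v-d)$ has norm exactly 1. Take $L(w)=-M\langle g,w\rangle$ with any $M\ge\varepsilon$. Then $g^{(t)}=g$ and $h_t=M\eta_t$.

Let $p^1,\dots,p^q$ be the values of $s$, with probabilities $\mu_1,\dots,\mu_q>0$. Define $z^{(0)}=0\in\mathbb R^q$ and
$$z^{(t+1)}=z^{(t)}+h_t(\mu-e_{r(t)}),$$
where $r(t)$ indexes a largest entry of $z^{(t)}$. The entries of $z=z^{(t)}$ sum to zero, so
$$\max_rz_r-\langle\mu,z\rangle\ge(\min_r\mu_r)(\max_rz_r-\min_rz_r)\ge c\|z\|$$
for a constant $c>0$. Thus $\|z^{(t+1)}\|^2\le\|z^{(t)}\|^2-2ch_t\|z^{(t)}\|+2h_t^2$. Applying (D) to $\|z^{(t)}\|$ with arbitrary $b>0$ gives $z^{(t)}\to0$.

For a constant $B>0$, put
$$\bar w^{(t)}=\sigma+B\sigma_ie_i-\rho\,d\sum_{l<t}h_l,\qquad w^{(t)}=\bar w^{(t)}+\rho\sum_rz_r^{(t)}u(p^r).$$
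Then (2) holds with $s^{(t)}=p^{r(t)}$.

It remains to check that these patterns can be read with vanishing errors. If $\sigma_j\bar w_j^{(t)}>1$, then $s_j=\sigma_j$ almost surely. If $\sigma_j\bar w_j^{(t)}<1$, then the bounds are one-sided and $s_j=0$ almost surely. Every other coordinate lies exactly on its bound. Hence each $p^r$ is the pattern of points arbitrarily close to $\bar w^{(t)}$. Since $w^{(t)}-\bar w^{(t)}\to0$, suitable errors $\xi^{(t)}\to0$ exist. A large $B$ gives $\sigma_iw_i^{(t)}\ge2$ for all $t$. ∎

Some notation is needed for the distributions to which Lemma 9 is applied.

**Definition 10** (Balanced pair). Let $S$ be a random non-empty subset of $[n]$ that is uniform given its size, and let $I$ be uniform in $S$. By symmetry there are $\alpha,\beta\geq 0$ with
$$\mathbb E\big[\mathbf 1_S/\sqrt{|S|}\;\big|\;I=i\big]=\alpha e_i+\beta\sum_{j\ne i}e_j .$$
The pair $(I,S)$ is $\lambda$-balanced if $(\alpha+(|S|-1)\beta)/\sqrt{|S|}=\lambda$ almost surely.

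The third lemma limits how much a function of the observed coordinates can adapt to hidden information. It uses the orthogonal decomposition of Hoeffding and of Efron and Stein [9]. For a random vector, $\operatorname{Var}Y$ denotes $\mathbb E\|Y-\mathbb EY\|^2$.

**Lemma 11.** Let $(I,S)$ be $\lambda$-balanced. Let $X_1,\dots,X_n$ take finitely many values and be independent of each other and of $(I,S)$. If the random vector $f$ is a function of $S$ and $(X_j)_{j\in S}$, then
$$\operatorname{Var}\,\mathbb E[f\mid I,X]\le\lambda\operatorname{Var}f .$$

*Proof.* It suffices to treat scalar $f$ with mean zero. For each $j$, choose an orthonormal basis of $L^2(X_j)$ containing the constant 1. The products $\chi$ of basis elements form an orthonormal basis of $L^2(X)$. Write $f=\sum_\chi f_\chi(S)\chi(X)$ and $\phi_\chi(i)=\mathbb E[f_\chi(S)\mid I=i]$. By Parseval's identity it suffices to show, for each $\chi$, that
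$$\mathbb E\,\phi_\chi(I)^2\le\lambda\,\mathbb E f_\chi(S)^2 .$$

Suppose first that $\chi$ has a non-constant factor in $X_j$. Then $f_\chi(S)=0$ unless $j\in S$. The Cauchy–Schwarz inequality gives
$$\phi_\chi(i)^2\le c_i\,\mathbb E\big[|S|^{1/2}f_\chi(S)^2\mid I=i\big],\qquad c_i=\mathbb E\big[\mathbf 1_{j\in S}|S|^{-1/2}\mid I=i\big].$$
Here $c_j=\alpha$ and $c_i=\beta$ for $i\neq j$. For $S\ni j$, balancedness says that $\mathbb E[c_I\mid S]\,|S|^{1/2}=\lambda$. Averaging over $I$ proves the claim.

Now let $\chi=1$ and $\phi=\phi_1$, so that $\sum_i\phi(i)=0$. Let $\bar\phi_S$ be the average of $\phi$ over $S$. Draws without replacement are non-positively correlated, so $\mathbb E\bar\phi_S^2\le\mathbb E|S|^{-1}\,\mathbb E\phi(I)^2$. Since $\mathbb E\phi(I)^2=\mathbb E[f_1(S)\bar\phi_S]$, the Cauchy–Schwarz inequality yields
$$\mathbb E\phi(I)^2\le\mathbb E|S|^{-1}\;\mathbb Ef_1(S)^2 .$$
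Finally, $\alpha|S|^{-1/2}\le\lambda$ and $\alpha=\mathbb E|S|^{-1/2}$ imply $\mathbb E|S|^{-1}\le\lambda$. ∎

*Proof of Theorem 3.* The point $v^*$ of least norm in $K_N$ is unique. By symmetry it has the form $(\alpha,\beta,\dots,\beta)$, and $\beta\le\alpha$. Its optimality gives
$$\omega(k):=\frac{\alpha+(k-1)\beta}{\sqrt k}\ge\gamma_N^2\qquad(1\le k\le N).\tag{3}$$
For $N\ge2$ it follows that $\beta>0$, since otherwise $v^*=e_1$ and (3) fails at $k=2$. For $N=1$, put $\beta=1$.

Write $v^*$ as the mean of $\mathbf 1_S/\sqrt{|S|}$ for a random set containing 1, and symmetrise over the permutations fixing 1. Use the resulting law of $|S|$ in Definition 10, with $n=N$. This gives a pair $(I,S)$ with the same $\alpha$ and $\beta$. Since $\mathbb E\,\omega(|S|)=\|v^*\|^2$, equality holds in (3) almost surely. Thus $(I,S)$ is $\gamma_N^2$-balanced.

*(a)* Apply Lemma 8 with $A=\alpha/\beta-1$. If $s$ has $k$ non-zero entries, then
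$$\beta\langle a,s/\|s\|\rangle=\omega(k)\ge\gamma_N^2,\qquad\beta\|a\|\le\gamma_N .$$
Hence the sign table is safe when $\rho\gamma_N>1$.

Let $L$ be convex with minimum $L^*$ on $FR$, and let $D_t$ be the distance from $w^{(t)}$ to the minimisers. Every $w^*\in FR$ satisfies $\langle s^{(t)},w^{(t)}+\xi^{(t)}-w^*\rangle\ge0$. Expanding the square and using convexity gives
$$D_{t+1}^2\le D_t^2-2\eta_t\big(L(w^{(t)})-L^*\big)+o(\eta_t).$$
The run approaches the compact set $FR$. So for each $\delta>0$, the gap $L(w^{(t)})-L^*$ is bounded below by a positive constant whenever $t$ is large and $D_t>\delta$. By (D), $D_t\to0$.

*(b)* Fix a table $u$. For $y\in[-2,2]^N$, let $X_j\in\{-1,1\}$ have mean $\max\{-1,\min\{1,y_j\}\}$, and let $Z_j\in\{0,1\}$ have mean $(|y_j|-1)^+$. Take these variables independent of each other and of $(I,S)$. Define
$$s_j=\begin{cases}X_j&\text{if }j\in S\text{ or }Z_j=1,\\0&\text{otherwise,}\end{cases}\qquad d(y)=\mathbb E\,u(s).$$
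The map $d$ is continuous. By Brouwer's theorem, some $y$ equals the projection of $y-d(y)$ onto $[-2,2]^N$. Fix this $y$ and write $d=d(y)$. Then $d_j<0$ forces $y_j=2$, and $d_j>0$ forces $y_j=-2$. Therefore
$$d_j\ne0\quad\Longrightarrow\quad s_j=X_j=-\operatorname{sgn}d_j\ \text{ almost surely.}\tag{4}$$

Put $f=\mathbb E[u(s)\mid S,X]$. Whenever $Z_j$ can equal 1, the variable $X_j$ is constant. Hence $f$ depends only on $S$ and $(X_j)_{j\in S}$. Also $\mathbb Ef=d$, $\|f\|\le1$ and $\mathbb E[f\mid I,X]=\mathbb E[u(s)\mid I,X]$. By Lemma 11,
$$\mathbb E\,\big\|\mathbb E[u(s)\mid I,X]-d\big\|^2\le\gamma_N^2 .$$
So there is a value $(i,\sigma)$ of $(I,X)$, of positive probability, for which $v=\mathbb E[u(s)\mid I=i,X=\sigma]$ satisfies $\|v-d\|\le\gamma_N$. By (4), Lemma 9 applies to the conditional law of $s$ whenever $\rho\le R_N$.

*(c)* Let $b=\mathbf 1_{[N]}+\sqrt N e_1$, so that $\|b\|^2=2N+2\sqrt N$. A generator of $K_N$ with $|S|=k$ has inner product $(k+\sqrt N)/\sqrt k\ge2N^{1/4}$ with $b$. Hence $\gamma_N^2\ge2/(\sqrt N+1)$.

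Conversely, suppose that $(k-1)T+1\le N$. Average the generators belonging to $T$ sets of size $k$ that meet pairwise in $\{1\}$. This gives
$$\gamma_N^2\le\frac1k+\frac{k-1}{kT}=\frac{k+T-1}{kT}.$$
The choice $k=\lfloor\sqrt N\rfloor$, $T=k+1$ proves the lower bound on $R_N$. The choice $k=T=4$ gives $R_N^2\ge16/7>9/4$ for $N\ge13$. For $N\le12$, the upper bound gives $R_N^2\le(\sqrt{12}+1)/2<9/4$. ∎

## B Proof of Theorem 4

Choose disjoint blocks $B_1,\dots,B_T\subseteq\{2,\dots,N\}$ of size $k-1$. Put $g_j=\rho/(T\sqrt k)$ on the blocks, and
$$g_1=\sqrt{1-\rho^2(k-1)/(kT)}>\rho/\sqrt k .$$
Any remaining coordinates have $g_j=0$ and are initialised at 0. Then $\|g\|=1$. Take $L=-M\langle g,w\rangle$ with $M\ge\varepsilon$, and use the form (2).

Give all coordinates of $B_r$ the value $1+\rho y_r/\sqrt k$. Suppose that $w_1>1$, that no lower bound is violated, and that at most one $y_r$ is positive. A step of length $h$ then acts by
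$$y_r\mapsto y_r+h/T-h\,\mathbf 1_{y_r>0}.$$

Let $c_p=1/(p+T)$ and $\Delta_p=c_p-c_{p+1}$ for $p\ge0$. Cycle $p$ starts at $y_r=-(r-1)c_p/T$. It consists of steps $0,1,\dots,T$ with lengths
$$h_{p,0}=\frac{(T-1)\Delta_p}2,\qquad h_{p,r}=c_p-\frac{(r-1)\Delta_p}T\quad(1\le r\le T).$$
These lengths sum to $Tc_p$, and together they form a schedule. No block is violated at step 0.

The claim is that exactly block $r$ is violated at step $r\ge1$. The time elapsed in the cycle before this step is $(r-1)c_p+\theta_r$, where
$$\theta_r=\Delta_p\Big(\frac{T-1}2-\frac{(r-1)(r-2)}{2T}\Big)\in(0,c_p).$$
Assume the claim for the earlier steps. For $q\ge r$ it holds that $y_q=((r-q)c_p+\theta_r)/T$, which is positive only for $q=r$. For $q<r$, the elapsed time is at most $Tc_p$, so
$$y_q\le-(q-1)c_p/T+c_p-h_{p,q}=-(q-1)c_{p+1}/T\le0 .$$
This proves the claim. At the end of the cycle the first inequality is an equality for every $q$, so the next cycle starts as required. Throughout, $y_q\ge-1$ and $\rho<\sqrt k$, so no lower bound is violated.

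The steps numbered 0 have total length $(T-1)c_0/2<1$, so together they decrease $w_1$ by less than $\rho$. Every other step increases $w_1$ at rate $g_1-\rho/\sqrt k>0$. Starting from $w_1=2+\rho$, this coordinate stays above 1 and diverges. The two special cases are $k=T=4$ and $k=\sqrt N$, $T=k+1$. ∎

## C Proof of Theorem 5

*Upper bound.* For $s\ne0$, define
$$u(s)=\sqrt{\frac23}\,\frac{s}{\|s\|}+\frac{\mathbf 1_{[N]}-s}{\sqrt{3N}} .$$
The two terms have disjoint supports, so $\|u(s)\|\le1$. Apply Lemma 8 with the given $A$. If $s$ and $\sigma$ have $k$ and $l$ non-zero entries, then $\|a\|^2=A^2+2A+l$ and
$$\langle a,u(s)\rangle=\sqrt{\frac23}\,\frac{A+k}{\sqrt k}+\frac{l-k}{\sqrt{3N}}\;\ge\;2\sqrt{\frac{2A}3}+\frac{l-49A}{\sqrt{3N}} .$$
For $k\le49A$, this follows from $A+k\ge2\sqrt{Ak}$. For $k>49A$, it follows from $k/\sqrt{3N}\le\sqrt{k/3}$ and $7(\sqrt2-1)>2\sqrt2$.

Since $3N=6A^3$, the right-hand side equals
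$$\frac{\|a\|^2+3A(A-17)}{\sqrt{6A^3}}\;\ge\;\|a\|\,\frac{\sqrt{2(A-17)}}A .$$
Thus $u$ is safe for every $\rho>A/\sqrt{2(A-17)}$.

*Lower bound.* Here the set of coordinates near their bounds is also hidden from the table. Put $k=\lfloor A\rfloor$ and $n=2k^2$, so that $N\ge2k^3$. Let $S$ be a uniform $k$-subset of $[n]$, and let $I$ be uniform in $S$. This pair is $\lambda$-balanced with
$$\lambda=\frac1k+\frac{(k-1)^2}{k(n-1)}\le\frac1k+\frac kn=\frac3{2k}.$$
Independently, let $X_1,\dots,X_n$ be independent and uniform on $[N]$. Put $P=\{X_a:a\in S\}$ and $Q=\{X_1,\dots,X_n\}$.

Fix a table $u$. For $y\in[0,1]^N$, take further independent variables $Z_j\in\{0,1\}$ with means $y_j$. Let $s_j=1$ exactly when $j\in P$ or $Z_j=1$, and put $\bar v=\mathbb E\,u(s)$. As in Appendix A, Brouwer's theorem gives a $y$ for which
$$\bar v_j>0\ \Rightarrow\ y_j=0,\qquad\bar v_j<0\ \Rightarrow\ y_j=1 .$$
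Let $b$ be the random vector with entries $b_j=\bar v_j^+\mathbf 1_{j\in Q}$, and put $d=\bar v-b$. Condition on $(I,X)$. Coordinate $X_I$ is then always violated. If $d_j<0$, then $y_j=1$ and $s_j=1$. If $d_j>0$, then $y_j=0$ and $j\notin Q$, so $s_j=0$. Thus $d$ meets the two conditions of Lemma 9.

It remains to estimate $v-d$, where $v=\mathbb E[u(s)\mid I,X]$. Put $f=\mathbb E[u(s)\mid S,X]$ and $\nu^2=\operatorname{Var}f$, so that $\nu^2+\|\bar v\|^2\le1$. The vector $f$ depends only on $P$. Write $v-d=(v-\bar v)+b$. Lemma 11 and $\Pr(j\in Q)\le n/N\le1/k$ give
$$\mathbb E\|v-\bar v\|^2\le\frac{3\nu^2}{2k},\qquad\mathbb E\|b\|^2\le\frac{\|\bar v\|^2}k .$$

For the cross term, the probability that $j\in Q$ given $S$ and $(X_a)_{a\in S}$ is $\theta+(1-\theta)\mathbf 1_{j\in P}$, where $\theta=1-(1-1/N)^{n-k}$. Hence
$$\mathbb E\big[(v_j-\bar v_j)\mathbf 1_{j\in Q}\big]=\mathbb E\big[(f_j-\bar v_j)\mathbf 1_{j\in Q}\big]=(1-\theta)\,\mathbb E\big[(f_j-\bar v_j)\mathbf 1_{j\in P}\big]\le\sqrt{\frac kN\operatorname{Var}f_j}.$$
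Multiplying by $\bar v_j^+$ and summing gives $\mathbb E\langle v-\bar v,b\rangle\le\nu\|\bar v\|/(\sqrt2\,k)$. Altogether,
$$\mathbb E\|v-d\|^2\le\frac{3\nu^2+2\sqrt2\,\nu\|\bar v\|+2\|\bar v\|^2}{2k}\le\frac{4(\nu^2+\|\bar v\|^2)}{2k}\le\frac2k .$$
Some value of $(I,X)$ therefore has $\|v-d\|^2\le2/k$. By Lemma 9, $u$ is not safe for $\rho\le\sqrt{k/2}$. ∎

## D Proof of Theorem 6

The proof passes to continuous time, as is usual in stochastic approximation [10]. At each step put $a=s/\|J^\top s\|$ and $b=s/\|s\|$, both zero if $s=0$. These vectors are uniformly bounded. Give step $t$ the duration $h_t$, interpolate $w$ linearly, and keep $g$, $a$ and $b$ constant during each step.

Suppose that the violation stays above a positive constant along a sequence of times tending to infinity. Shift these times to 0. Along a subsequence, the shifted paths converge locally uniformly to a bounded Lipschitz path $w$ defined on all of $\mathbb R$, and the shifted $g,a,b$ converge weakly on bounded intervals. The limits, denoted by the same letters, satisfy almost everywhere
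$$\dot w=g-\rho v,\qquad v=J(w)^\top a,\qquad\|g\|\le1 .$$
Put $y=\Phi(w)$ and $P=\sum_j(|y_j|-1)^+$, so that $P(0)>0$.

Consider a Lebesgue point of $(a,b)$ at which $P>0$, and let $y$ denote the value there. Near this time, all sufficiently late shifted runs have $s_j=\operatorname{sgn}y_j$ if $|y_j|>1$, $s_j=0$ if $|y_j|<1$, and $s_j\in\{0,y_j\}$ if $|y_j|=1$. Closed convex conditions are preserved by weak limits. Shrinking the neighbourhood therefore shows that, at this time:

1. $b$ lies in the image of $K_N$ under a signed permutation, so $\|b\|\ge\gamma_N$;
2. $|a_j|\ge|b_j|/\|J(w)\|$ for every $j$, because each $s_j$ has only one possible non-zero sign;
3. $a_j=0$ if $|y_j|<1$, and $a_j=\theta\operatorname{sgn}y_j$ if $|y_j|>1$, with a common and uniformly bounded $\theta>0$.

The first two items give $\|v\|\ge\gamma_N/\kappa>1/\rho$. Almost everywhere on $\{|y_j|=1\}$ it holds that $\dot y_j=0$. The third item then gives, almost everywhere on $\{P>0\}$,
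$$\theta\dot P=\langle a,\dot y\rangle=\langle v,g-\rho v\rangle\le-\frac{\gamma_N}{\kappa}\Big(\frac{\rho\gamma_N}{\kappa}-1\Big).$$
So $\dot P\le-c$ there, for a constant $c>0$. Since $P(0)>0$, it follows that $P(\tau)\ge c|\tau|$ for all $\tau<0$. This contradicts the boundedness of $w$. ∎

## E Proof of Theorem 7

Let $x_j(w)=(|w_j|-1)^+$. Let $b_j=\sqrt j-\sqrt{j-1}$ for $j\in[N]$. For $j\geq 2$, the Cauchy–Schwarz inequality gives $b_j^2\le\int_{j-1}^j\frac{dx}{4x}$. Hence $\|b\|^2\le1+\frac14\ln N<\rho^2/4$, and $q=\|b\|/(\rho-\|b\|)$ is less than 1.

Fix $0<\delta<1$. Consider a round starting at a time $t_0$ from which $\|\xi^{(t)}\|+(1+\rho)h_t\le\delta$ always holds. For any finite initial part of this round, put $H=\sum h_t$ and $G_j=\sum h_t|g_j^{(t)}|$, so that $\|G\|\le H$. If $s^{(t_0)}=0$, the round has one step and $H\le\delta$.

Otherwise, let $p_j=\rho\sum h_t|r_j^{(t)}|/\|r^{(t)}\|$ be the total correction applied to coordinate $j$. All these corrections have the same sign, and each is applied while the same bound is reported as violated. Just after the last one, the coordinate is at most $\delta$ inside that bound. Therefore
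$$p_j\le x_j(w^{(t_0)})+G_j+\delta .$$
The supports of $r$ within a round are nested. Renumber the coordinates so that each support is an initial segment of $[N]$. Since $b_1+\dots+b_k=\sqrt k$, it follows that $\langle b,p\rangle=\rho H$. Hence $\rho H\le\|b\|\,(\|x(w^{(t_0)})\|+H+\delta\sqrt N)$, that is,
$$H\le q\big(\|x(w^{(t_0)})\|+\delta\sqrt N\big).\tag{5}$$
In particular the round ends. Let the next one start at $t_1$, and let $H$ and $G$ refer to the whole round.

For every $j$ there is a time in $[t_0,t_1]$ at which $x_j\le\delta$ and from which $j$ receives no further correction in this round. This time is $t_0$ if $s_j^{(t_0)}=0$, and otherwise it is the time at which $r_j$ is cleared. Hence, for both kinds of round,
$$\|x(w^{(t_1)})\|\le H+\delta\sqrt N\le q\,\|x(w^{(t_0)})\|+2\delta\sqrt N .$$
Since $q<1$ and $\delta$ is arbitrary, the violation at the start of a round tends to zero. By (5), the durations $H$ of the rounds also tend to zero. The iterate moves by at most $(1+\rho)H$ within a round, which completes the proof. ∎
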